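# Fewest Fits and Least Variance in Interpolated Multivariate Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Peng (2006) combined local linear estimates at the $3^d$ points of a grid cell so that, at interior points, the leading bias is kept and the asymptotic variance is reduced. We ask how many of these estimates are needed, and how much variance a given number of them can remove, if the combination must not increase the variance for any kernel. At almost every location in the cell the least number is exactly $(d+1)(d+2)/2$, and it is attained by explicit weights. For local polynomials of odd degree $p$ the least number is $\binom{d+p+1}{p+1}$, provided that grid points may be taken from a larger block whose width depends only on $p$. For local linear fits with non-overlapping windows, the smallest variance ratio attainable with $N\ge (d+1)(d+2)/2$ points of the cell is $\max(1/N,e^{-H})$, up to a factor $\exp\{O(\sqrt{d\log d})\}$. Here $H$ is the largest Shannon entropy of a distribution on the $3^d$ points whose mean is the point of estimation.

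AMS subject classification: 62G08; 62G20; 65D05; 65M12

Keywords. Interpolation, kernel smoothing, local polynomial regression, maximum entropy, variance reduction, von Neumann stability.

## 1 Introduction

A kernel estimate of a regression surface is often computed on a grid and interpolated elsewhere. Interpolation can improve the estimate, because it pools fits based on different observations. Kogure (1998) examined this effect for density estimators. Cheng, Peng and Wu (2007) developed it into a variance reduction method for univariate regression, and Cheng and Peng (2006) treated several covariates. Their multivariate construction uses a number of fits that is exponential in the dimension. We study whether this is necessary, and whether those fits are put to their best use.

The observations follow the model
$$Y_i=m(X_i)+\nu^{1/2}(X_i)\,\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
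where the $X_i$ are i.i.d. in $\mathbb R^d$ with density $f$. The errors are i.i.d., independent of the design, and have mean zero and unit variance. Let $\widehat m(x)$ be the value at $x$ of the polynomial $q$ of degree at most $p$ that minimizes
$$\sum_{i=1}^n\{Y_i-q(X_i)\}^2K\{(X_i-x)/h\}.$$
The degree $p$ is odd, and the local linear case $p=1$ is the main one. The kernel $K$ need not be a product, so any fixed shape of bandwidth matrix can be absorbed in it.

Take a rectangular grid with bin widths $\delta_1h,\dots,\delta_dh$, where $\delta_j>0$, and put $D=\mathrm{diag}(\delta_1,\dots,\delta_d)$. Divide the grid into cells that are two bins wide in each direction. If $\alpha$ is the centre of the cell containing $x$, then $x=\alpha+hDr$ with $r\in[-1,1]^d$. We consider the estimators
$$\widetilde m_w(x)=\sum_{s\in\mathbb Z^d}w(s)\,\widehat m(\alpha+hDs). \tag{1.2}$$
The grid points of the cell correspond to $s\in Q=\{-1,0,1\}^d$. Method I of Cheng and Peng (2006) is the *product rule*
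$$w(s)=\prod_{j=1}^dA_{s_j}(r_j),\qquad A_0(t)=1-t^2,\quad A_{\pm1}(t)=t(t\pm1)/2. \tag{1.3}$$
Their Method II moves the grid so that $r_j=\pm1/\sqrt2$ for all $j$. These weights do not involve $K$ or $D$, yet they never increase the asymptotic variance. We require the same of all competing weights, and obtain three results.

1. For $p=1$, it is enough to use $\binom{d+2}{2}$ of the $3^d$ fits. For almost every $r$, no smaller number of grid points preserves the bias. With ten covariates, 66 fits replace 59049.
2. For every odd $p$ the corresponding number is $\binom{d+p+1}{p+1}$, if grid points outside the cell are allowed. Their distance from $x$ along each axis, counted in bins, is bounded independently of $d$.
3. For $p=1$ and non-overlapping windows, we determine the least variance attainable with $N$ fits in the cell, up to a factor that is subexponential in $d$. With all $3^d$ fits, it is exponentially smaller than the variance of Method II.

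Our requirement turns out to be the von Neumann stability condition for difference schemes for the advection equation. For $d=1$, (1.3) is the scheme of Lax and Wendroff (1960). Strang (1962) gave stable univariate schemes of order $k$ on $k+1$ points, and Iserles and Strang (1983) determined which sets of consecutive points can be used. Products of these schemes have $(k+1)^d$ points. Smaller stencils have been studied for low orders and dimensions; see, for example, Leonard, MacVean and Lock (1995) and Billett and Toro (1997). For quadratic finite elements in advection schemes, see Ferretti and Perrone (2007) and the discussion in Elarif, Mehrenberger and Navoret (2026). We know of no earlier determination of the least number of points for all orders and dimensions, nor of the third result.

The interpolation formulas behind the first two results are classical, and what we prove about them is stability. Weiser and Zarantonello (1988) used simplices for linear interpolation of tables in many dimensions, and Turner, Liu and Rigollet (2021) used polynomial interpolation on simplices to evaluate density estimators quickly. López-Ureña and Yáñez (2024) considered weights of least variance for a known covariance. Nonnegative maximum entropy weights that reproduce linear functions were introduced by Sukumar (2004).

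The weights and the theorems are presented in Section 2. Section 3 deals with bandwidths, and Section 4 compares the new rules with (1.3). Section 5 contains the proofs.

## 2 Methodology

### 2.1 Stable Rules

A *rule* is a finitely supported function $w:\mathbb Z^d\to\mathbb R$, and its *nodes* are the points of its support. It has *order $k$ at $r$* if $\sum_sw(s)q(s)=q(r)$ for every polynomial $q$ of total degree at most $k$. Its *symbol* is
$$W(\theta)=\sum_sw(s)e^{\mathrm i\theta^Ts},\qquad\theta\in\mathbb R^d,$$
and it is *stable* if $|W|\le1$ everywhere.

We work under three conditions.

(A1) $K$ is a bounded probability density with compact support, and $K(-u)=K(u)$.

(A2) In a neighbourhood of $x$, the functions $f$ and $\nu$ are continuous and positive, and $m$ has $p+1$ continuous derivatives.

(A3) $h\to0$ and $nh^d\to\infty$, while $d$, $D$, $r$ and $w$ are fixed.

Let $P(u)$ be the vector of monomials of degree at most $p$, with first entry 1. Put $S=\int PP^TK$, and let $K^*(u)$ be the first entry of $S^{-1}P(u)K(u)$. For $p=1$ we have $K^*=K$. Define
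$$\beta(x)=\sum_{|a|=p+1}\frac{\partial^am(x)}{a!}\int u^aK^*(u)\,du,\qquad R=\int K^*(u)^2du,$$
$$\rho(w)=R^{-1}\int\Big\{\sum_sw(s)K^*(u-Ds)\Big\}^2du.$$

**Theorem 1.** Assume (A1)–(A3), and let $w$ have order $p+1$ at $r$.

(i) As $n\to\infty$,
$$\mathrm E\{\widetilde m_w(x)-m(x)\mid X_1,\dots,X_n\}=h^{p+1}\beta(x)+o_p(h^{p+1}), \tag{2.1}$$
$$\mathrm{Var}\{\widetilde m_w(x)\mid X_1,\dots,X_n\}=\frac{\nu(x)R}{nh^df(x)}\{\rho(w)+o_p(1)\}. \tag{2.2}$$
Only rules of order $p+1$ at $r$ satisfy (2.1) for all $m$.

(ii) If $w$ is stable, then $\rho(w)\le1$ for all $K$ and $D$, with strict inequality unless $w$ has a single node. If $p=1$ and $w$ is not stable, then $\rho(w)>1$ for some $K$ and $D$.

The estimator $\widehat m(x)$ itself satisfies (2.1) and (2.2) with $\rho=1$; see Ruppert and Wand (1994). Thus $\rho(w)$ is the ratio of the asymptotic variances. By (ii), a stable rule of order $p+1$ gives a strict reduction whenever $x$ is not a grid point.

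### 2.2 The Fewest Fits

Stability is a real restriction. The most obvious small rule of order 2 interpolates at $0$, $\pm e_j$ and $e_i+e_j$, $i<j$, where the $e_j$ are the unit vectors. For $d=3$ and $r=(t,t,t)$ it has $W(\pi,\pi,\pi)=1+6t^2$, so it is unstable for all $t\ne0$.

A different choice of the same number of nodes succeeds. Order the coordinates of $r$ as $r_{(1)}\ge\dots\ge r_{(d)}$, and put $r_{(0)}=1$ and $r_{(d+1)}=-1$. For $j=0,\dots,d$ let
$$\lambda_j=(r_{(j)}-r_{(j+1)})/2,$$
and let $v_j$ be the vector with entry $1$ in the positions of $r_{(1)},\dots,r_{(j)}$ and entry $-1$ elsewhere. The *simplex rule* is
$$w(v_j)=\lambda_j(2\lambda_j-1),\qquad w\Big(\frac{v_i+v_j}2\Big)=4\lambda_i\lambda_j\quad(i<j). \tag{2.3}$$
This is quadratic interpolation at the vertices and edge midpoints of a simplex containing $r$.

**Theorem 2.** For every $d\ge1$ and $r\in[-1,1]^d$, the simplex rule is stable and has order 2 at $r$. It has at most $\binom{d+2}2$ nodes, all in $Q$.

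The next theorem shows that this count is optimal, and that at no order does stability require extra nodes.

**Theorem 3.** Let $d\ge1$ and $k\ge1$.

(i) For almost every $r\in\mathbb R^d$, every rule of order $k$ at $r$ has at least $\binom{d+k}k$ nodes.

(ii) For every $r\in\mathbb R^d$ there is a stable rule of order $k$ at $r$ with at most $\binom{d+k}k$ nodes $s$, each satisfying $\|s-r\|_\infty\le200k^4+1$.

Taking $k=p+1$ gives the least number of fits for local polynomial regression of odd degree $p$.

### 2.3 The Least Variance

We now return to $p=1$ and to nodes in $Q$, and allow more of them. Put
$$z_j=\frac{\sqrt{4-3r_j^2}-1}3,\qquad\mu_j(0)=z_j,\qquad\mu_j(\pm1)=\frac{1-z_j\pm r_j}2.$$
Then $0\le z_j\le1/3$ and
$$z_j(3z_j+2)=1-r_j^2,\qquad\mu_j(1)\mu_j(-1)=z_j^2. \tag{2.4}$$
For $|r_j|<1$, the second identity says that $\mu_j(a)$ is proportional to $e^{b_ja}$ for some $b_j$. The product $\mu(s)=\prod_j\mu_j(s_j)$ is the distribution of greatest entropy on $Q$ with mean $r$. Denote this entropy by
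$$H(r)=-\sum_{j=1}^d\sum_{a=-1}^1\mu_j(a)\log\mu_j(a).$$
In general $\mu$ has only order 1. We correct it by defining the *entropy rule*
$$w^*(s)=\mu(s)+\sum_{j=1}^d\{A_{s_j}(r_j)-\mu_j(s_j)\}\prod_{l\ne j}\mu_l(s_l),\qquad s\in Q. \tag{2.5}$$

**Theorem 4.** For every $d\ge1$ and $r\in[-1,1]^d$, the entropy rule is stable and has order 2 at $r$.

Say that the *windows do not overlap* if $K$ vanishes outside $[-1,1]^d$ and all $\delta_j\ge2$. In that case $\rho(w)=\sum_sw(s)^2$. Let $\mathcal W_N(r)$ be the class of stable rules of order 2 at $r$ with at most $N$ nodes, all in $Q$, and let
$$V_N(r)=\inf_{w\in\mathcal W_N(r)}\sum_sw(s)^2.$$

**Theorem 5.** There is an absolute constant $C$ such that the following hold for all $d\ge2$, $r\in[-1,1]^d$ and $N\ge\binom{d+2}2$.

(i) We have
$$\max\Big\{\frac1N,\;e^{-H(r)}\Big\}\le V_N(r)\le\frac{d^C}N+e^{-H(r)+C\sqrt{d\log d}}. \tag{2.6}$$

(ii) For $p=1$, any $K$ satisfying (A1) and any $D$, some $w\in\mathcal W_N(r)$ has $\rho(w)\le d^C\{N^{-1}+\rho(\mu)\}$.

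So, on the exponential scale, $N$ fits with non-overlapping windows are as good as $N$ independent replications until $N$ reaches $e^{H(r)}$. Further fits in the cell bring no gain on that scale. Part (ii) shows that large reductions are also available when the windows overlap. For a product kernel, $\rho(\mu)$ is a product of $d$ univariate ratios, and the $j$th is less than one whenever $|r_j|<1$.

## 3 Bandwidth Selection

Suppose that $\beta(x)\ne0$, and let $h_0(x)$ minimize the asymptotic conditional mean squared error of $\widehat m(x)$. By (2.1) and (2.2), with $r$ and $D$ held fixed, the minimizer for $\widetilde m_w(x)$ is
$$h_w(x)=\rho(w)^{1/(d+2p+2)}h_0(x).$$
The multiplier is known once $K$, $D$ and $w$ are chosen. An existing local bandwidth selector can therefore be rescaled, as Cheng and Peng (2006) observed for the product rule. For $p=1$, the ratio of the two minimized errors is
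$$\mathrm{Eff}\{\widetilde m_w(x),\widehat m(x)\}=\rho(w)^{-4/(d+4)}. \tag{3.1}$$

## 4 Comparisons

### 4.1 Relative Efficiencies

In this subsection $p=1$ and the windows do not overlap. Limits in $d$ are taken after the limit in $n$.

The product rule has $\rho=\prod_j\{1-\frac32r_j^2(1-r_j^2)\}$. Its minimum over the cell is $(5/8)^d$ and its average is $(4/5)^d$. If $r$ is uniform on the cell, then $(\lambda_0,\dots,\lambda_d)$ is uniform on the unit simplex, so $\mathrm E(\lambda_0^a\lambda_1^b)=a!\,b!\,d!/(d+a+b)!$. Hence the average of $\rho$ for the simplex rule is
$$\frac{2d^2+22d+24}{(d+2)(d+3)(d+4)}.$$
Table 1 shows that the two averages are close for up to five covariates. For large $d$ the simplex rule has average ratio about $2/d$, and by (2.6) no rule with polynomially many nodes can give an exponential reduction.

Table 1: Numbers of fits, and variance ratios averaged over the cell.

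| $d$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Fits, product rule | 9 | 27 | 81 | 243 | 729 | 59049 |
| Fits, simplex rule | 6 | 10 | 15 | 21 | 28 | 66 |
| Ratio, product rule | 0.640 | 0.512 | 0.410 | 0.328 | 0.262 | 0.107 |
| Ratio, simplex rule | 0.633 | 0.514 | 0.429 | 0.365 | 0.317 | 0.203 |

Next let $d\to\infty$ with $N\ge\binom{d+2}2$, $d^{-1}\log N\to a$ and $d^{-1}H(r)\to b$. By (2.6) and (3.1), the best efficiency in $\mathcal W_N(r)$ converges to
$$\exp\{4\min(a,b)\}.$$
The efficiency of the product rule never exceeds $(8/5)^4\approx6.55$. At its best location, $r_j=\pm1/\sqrt2$, we have $b\approx0.678$. The same $3^d$ fits therefore allow a limiting efficiency of about 15, and $\{1.6+o(1)\}^d$ of them already give $(8/5)^4$. The averaged estimator of Cheng and Peng (2006) combines $2^d$ different grids and lies outside this comparison.

At the centre of the cell the entropy rule is
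$$w^*(s)=3^{-d}\Big(2d+1-3\sum_js_j^2\Big),\qquad\rho(w^*)=(2d+1)3^{-d}.$$
This ratio is below $(5/8)^d$ for all $d\ge4$, and the efficiency tends to 81.

Without stability, the exponential order $3^{-d}$ is available at every $r$. Indeed, least squares fitting of a quadratic on $Q$ gives $\sum_s w(s)^2=3^{-d}\sum_\psi\psi(r)^2$, where $\psi$ runs over the orthonormal polynomials $1$, $\sqrt{3/2}\,s_j$, $(3s_j^2-2)/\sqrt2$ and $3s_is_j/2$, $i<j$. This is at most $\frac94\binom{d+2}23^{-d}$. Thus stability does not raise the least number of fits, but when $b<\log3$ it raises the least variance exponentially.

### 4.2 Implementation

One evaluation of the simplex rule requires sorting $d$ numbers and reading $\binom{d+2}2$ stored fits. The resulting surface is continuous and piecewise quadratic. The saving is in the cost per evaluation, since every grid point is still used somewhere in the cell.

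The rules in Theorems 3(ii) and 5 serve to establish what is attainable. Their constants are large, and we do not propose them for routine use. All the statistical comparisons concern leading terms at interior points. Terms of higher order in the bias depend on the rule and on $D$, and may matter in finite samples.

## 5 Proofs

**Proof of Theorem 1.** Put $U_i=(X_i-x)/h$. For bounded $g$ with compact support, Chebyshev's inequality gives $(nh^d)^{-1}\sum_ig(U_i)\to f(x)\int g$ in probability. So for fixed $a\in\mathbb R^d$, with probability tending to one, $\widehat m(x+ha)$ is the first entry of
$$(nh^d)^{-1}\{f(x)S+o_p(1)\}^{-1}\sum_iP(U_i-a)K(U_i-a)Y_i,$$
where the $o_p(1)$ matrix depends only on the design. The fit reproduces polynomials of degree $p$. Expanding $m$ about $x+ha$ and using (A2), we obtain, conditionally on the design,
$$\mathrm E\,\widehat m(x+ha)=m(x+ha)+h^{p+1}\beta(x)+o_p(h^{p+1}), \tag{5.1}$$
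$$\mathrm{Cov}\{\widehat m(x+ha),\widehat m(x+hb)\}=\frac{\nu(x)}{nh^df(x)}\Big\{\int K^*(u-a)K^*(u-b)\,du+o_p(1)\Big\}.$$
Apply these at the points $D(s-r)$. The covariance formula gives (2.2). Since $w$ has order $p+1$, Taylor's theorem gives $\sum_sw(s)m\{x+hD(s-r)\}=m(x)+o(h^{p+1})$, and (2.1) follows.

Conversely, suppose that (2.1) holds for all $m$. Taking $m=1$ in (5.1) gives $\sum_s w(s)=1$. Taking $m(y)$ to be a monomial in $y-x$ then shows that the moments of $w$ about $r$ of degrees $1,\dots,p+1$ vanish.

For (ii), let $\varphi$ be the Fourier transform of $K^*$. Plancherel's identity gives
$$\rho(w)=\int|W(D\xi)|^2|\varphi(\xi)|^2d\xi\Big/\int|\varphi(\xi)|^2d\xi, \tag{5.2}$$
so stability implies $\rho(w)\le1$. If $w$ has two or more nodes, then $|W|^2$ has a nonzero Fourier coefficient at the difference of the lexicographically last and first nodes. It is therefore a nonconstant trigonometric polynomial, and $|W|<1$ almost everywhere. Hence $\rho(w)<1$.

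Finally, let $p=1$ and $|W(\theta)|>1$, so that $\theta\ne0$. Take $D=I$, and take $K$ proportional to $1+\cos\theta^Tu$ on $[-L,L]^d$ and zero elsewhere. As $L\to\infty$,
$$R^{-1}\int K(u)K(u-s)\,du\to\tfrac23+\tfrac13\cos\theta^Ts.$$
Thus $\rho(w)\to\frac23+\frac13|W(\theta)|^2>1$. $\square$

**Proof of Theorem 2.** Let $U$ be uniform on $[-1,1]$, and let $V$ have coordinates $\mathrm{sign}(r_j-U)$. Then $\mathrm P(V=v_j)=\lambda_j$ and $\mathrm EV=r$. If $V'$ is an independent copy of $V$, then (2.3) says that, for every function $q$,
$$\sum_sw(s)q(s)=2\,\mathrm E\,q\Big(\frac{V+V'}2\Big)-\mathrm E\,q(V). \tag{5.3}$$
The nodes lie in $Q$, and there are at most $d+1+\binom{d+1}2=\binom{d+2}2$ of them. Both random vectors in (5.3) have mean $r$, and the covariance matrix of the first is half that of the second. So $w$ has order 2 at $r$.

Put $Z=\exp(\mathrm i\theta^TV/2)$. By (5.3),
$$W(\theta)=2(\mathrm EZ)^2-\mathrm EZ^2=(\mathrm EZ)^2-\mathrm E(Z-\mathrm EZ)^2,$$
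and hence
$$|W(\theta)|\le|\mathrm EZ|^2+\mathrm E|Z-\mathrm EZ|^2=\mathrm E|Z|^2=1.\qquad\square$$

This moment inequality on the circle is a case of a classical coefficient inequality for analytic functions with positive real part; see Livingston (1969). Formula (5.3) also gives the continuity claimed in Section 4.2. The law of $V$ is continuous in $r$, and on a face $r_j=\pm1$ the rule reduces to the simplex rule of that face.

**Proof of Theorem 3.** If a rule has fewer than $\binom{d+k}k$ nodes, then some nonzero polynomial $q$ of degree at most $k$, with integer coefficients, vanishes at all of them. Order $k$ forces $q(r)=0$. There are countably many such polynomials, and each has a zero set of measure zero. This proves (i).

For (ii) we first construct a stable rule at every point $t$ with
$$t_i\ge0,\qquad\eta:=\sum_{i=1}^dt_i\le\frac1{200k^3}, \tag{5.4}$$
and then move it to $r$. The case $\eta=0$ is trivial, so assume $\eta>0$.

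*Step 1: the rule.* Let $a_0,a_1,a_2,\dots$ be the sequence $0,1,2,-1,3,-2,4,\dots$, so that $a_{2l}=l+1$ and $a_{2l+1}=-l$ for $l\ge1$. The set $I_j=\{a_0,\dots,a_j\}$ consists of consecutive integers. Its midpoint $c_j$ is $0$ for $j=0$, is $1/2$ for odd $j$, and is $1$ for even $j\ge2$. Put $\Omega_j(u)=\prod_{l<j}(u-a_l)$.

For a multi-index $\mathbf j=(j_1,\dots,j_d)$, let $q[\mathbf j]$ be the divided difference of $q$ over $I_{j_1}\times\dots\times I_{j_d}$. Define $w$ by Newton's formula truncated at total degree $k$ (see Dyn and Floater, 2014):
$$\sum_sw(s)q(s)=\sum_{|\mathbf j|\le k}q[\mathbf j]\prod_i\Omega_{j_i}(t_i).$$
Its nodes are among the $\binom{d+k}k$ points $(a_{j_1},\dots,a_{j_d})$ with $|\mathbf j|\le k$. If $q$ has degree at most $k$, then the sum over all $\mathbf j\in\{0,\dots,k\}^d$ equals $q(t)$, and $q[\mathbf j]=0$ for $|\mathbf j|>k$. So $w$ has order $k$ at $t$. Its symbol is
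$$W(\theta)=\sum_{|\mathbf j|\le k}\prod_iT_{j_i}(t_i,\theta_i),\qquad T_j(u,\vartheta)=\frac{\Omega_j(u)}{j!}\Big(2\mathrm i\sin\frac\vartheta2\Big)^je^{\mathrm ic_j\vartheta}.$$

For $0\le u\le1$ put $b_j=2^j|\Omega_j(u)|/j!$. Then $b_1,b_2\le2u$, and for $l\ge1$,
$$b_{2l+1}=\frac{2(l+1-u)}{2l+1}b_{2l}\le\frac43b_{2l},\qquad b_{2l+2}=\frac{4(l+1-u)(l+u)}{(2l+1)(2l+2)}b_{2l}\le b_{2l}.$$
Hence, for $j\ge1$,
$$b_j\le3u,\qquad|T_j(u,\vartheta)|\le3u\,|\sin(\vartheta/2)|^j. \tag{5.5}$$

*Step 2: one variable.* Put $\ell=\lfloor k/2\rfloor+1$. Then $\ell\le k$, $k+1\le2\ell\le k+2$ and $I_k=\{\ell-k,\dots,\ell\}$. Let $g(u,\vartheta)=\sum_{j=0}^kT_j(u,\vartheta)$. We claim that
$$|g(u,\vartheta)|^2\le1-\frac uk\sin^{2\ell}\frac\vartheta2\qquad\text{for }0\le u\le\frac1{200k^3}. \tag{5.6}$$
The argument uses an integral representation of the kind found in Després (2009).

We may take $u>0$ and $0\le\vartheta\le\pi$. Write $\Omega=\Omega_{k+1}$ and $F(\vartheta)=e^{-\mathrm iu\vartheta}g(u,\vartheta)$. By Lagrange's formula,
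$$F(\vartheta)=\sum_{a\in I_k}\frac{\Omega(u)\,e^{\mathrm i(a-u)\vartheta}}{(u-a)\Omega'(a)},\qquad F'(\vartheta)=-\mathrm i\,\frac{\Omega(u)}{k!}\Big(2\mathrm i\sin\frac\vartheta2\Big)^ke^{\mathrm i(c_k-u)\vartheta}.$$
The sign of $\Omega(u)$ is $(-1)^\ell$. With $A=2^k|\Omega(u)|/k!$ it follows that
$$\mathrm{Re}\,F'(\vartheta)=-A\sin^k\frac\vartheta2\times\begin{cases}\cos\{(\frac12-u)\vartheta\},&k\text{ odd},\\ \sin\{(1-u)\vartheta\},&k\text{ even}.\end{cases}$$
Now $\cos\{(\frac12-u)\vartheta\}\ge\cos(\vartheta/2)$, and concavity gives $\sin\{(1-u)\vartheta\}\ge(1-u)\sin\vartheta\ge\frac12\sin\vartheta$. In both cases,
$$\mathrm{Re}\,F'(\vartheta)\le-A\sin^{2\ell-1}(\vartheta/2)\cos(\vartheta/2).$$
Integrating from $F(0)=1$, and using $\vartheta\le\pi\sin(\vartheta/2)$, we get
$$\mathrm{Re}(F-1)\le-\frac A\ell\sin^{2\ell}\frac\vartheta2,\qquad|F-1|\le\pi A\sin^{k+1}\frac\vartheta2.$$
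Therefore $|F|^2\le1-A(2/k-\pi^2A)\sin^{2\ell}(\vartheta/2)$.

By (5.5), $A=\frac12(k+1)b_{k+1}\le3ku$, so $\pi^2A\le1/k$. Also $|\Omega(u)|\ge u\,(k-\ell)!\,\ell!\,(1-u)^\ell$ and $\binom k\ell\le2^{k-1}$, so $A\ge2u(1-\ell u)\ge u$. This proves (5.6).

*Step 3: stability under (5.4).* Put
$$\sigma_i=|\sin(\theta_i/2)|,\qquad\sigma=\Big(\eta^{-1}\sum_it_i\sigma_i^{2\ell}\Big)^{1/(2\ell)}\le1,\qquad\kappa=3k\eta\le1.$$
Jensen's inequality gives
$$\sum_it_i\sigma_i^j\le\eta\sigma^j,\qquad1\le j\le2\ell. \tag{5.7}$$
Write $W=G-E$, where $G=\prod_ig(t_i,\theta_i)$, and $E$ is the sum of $\prod_iT_{j_i}(t_i,\theta_i)$ over those $\mathbf j\in\{0,\dots,k\}^d$ with $|\mathbf j|>k$. By (5.5)–(5.7),
$$|G|^2\le e^{-\eta\sigma^{2\ell}/k}\le1-\frac{\eta\sigma^{2\ell}}{2k},\qquad|\mathrm{Im}\,G|\le\sum_i|g(t_i,\theta_i)-1|\le\kappa\sigma.$$

Each multi-index in $E$ has at least two nonzero entries. Consider those with exactly $l$ nonzero entries. There are at most $k^l$ ordered lists of their values. For each list, sum over the ordered positions by (5.5) and (5.7); this counts each multi-index $l!$ times. The moduli of these terms therefore add up to at most $\kappa^l\sigma^{k+1}/l!$. Summing over $l\ge2$ gives $|E|\le\kappa^2\sigma^{k+1}$.

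We also need a bound of order $\sigma^{2\ell}$ for $\mathrm{Re}\,E$. Terms with $|\mathbf j|\ge2\ell$ yield this power directly. Any other term has $|\mathbf j|=k+1=2\ell-1$, and is a purely imaginary multiple of $\exp(\mathrm i\sum_ic_{j_i}\theta_i)$. The absolute value of its real part is thus at most its modulus times $2\sum_{i:j_i>0}\sigma_i$. Each of these $l$ summands raises one exponent by one, to at most $k+1$, so (5.7) still applies. Consequently
$$|\mathrm{Re}\,E|\le\sum_{l\ge2}\frac{2l\kappa^l}{l!}\sigma^{2\ell}\le4\kappa^2\sigma^{2\ell}.$$
Combining the bounds,
$$|W|^2\le|G|^2+2|\mathrm{Re}\,E|+2|\mathrm{Im}\,G|\,|E|+|E|^2\le1-\Big(\frac\eta{2k}-11\kappa^2\Big)\sigma^{2\ell}.$$
By (5.4), $11\kappa^2=99k^2\eta^2\le\eta/(2k)$, so $w$ is stable.

*Step 4: arbitrary $r$.* After an integer translation and a permutation of coordinates, we may assume $1>r_1\ge\dots\ge r_d\ge r_{d+1}:=0$. Put $M=200k^3$ and $t_i=(r_i-r_{i+1})/M$. Then $t$ satisfies (5.4). The integer matrix $L$ defined by $(Ls)_i=M\sum_{l\ge i}s_l$ maps $t$ to $r$.

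Move each weight $w(s)$ to $Ls$. The new rule has order $k$ at $r$, and its symbol $W(L^T\theta)$ is bounded by one. Since $|a_j|\le j$, its nodes satisfy $\|Ls\|_\infty\le Mk$. $\square$

**Proof of Theorem 4.** By (2.4), the variance of $\mu_j$ is $z_j(1+3z_j)$. The difference $A_a(r_j)-\mu_j(a)$ equals this variance times $-\frac12,1,-\frac12$ for $a=-1,0,1$. So the $j$th correction in (2.5) annihilates every function that is affine in $s_j$, and cancels the contribution of $\mu$ to $(s_j-r_j)^2$. Hence $w^*$ has order 2 at $r$.

Let $\phi_j$ be the characteristic function of $\mu_j$ at $\theta_j$, and put
$$u_j=z_j(1-\cos\theta_j),\qquad y_j=(1+3z_j)u_j,\qquad q_j=1-|\phi_j|^2.$$
The symbol of $w^*$ is
$$W^*=\prod_j\phi_j+\sum_jy_j\prod_{l\ne j}\phi_l.$$
Direct calculation with (2.4) gives
$$|\phi_j+y_j|^2=1-r_j^2(1-r_j^2)(1-\cos\theta_j)^2\le1,\qquad q_j=2y_j-4u_j^2.$$
We have $0\le u_j\le2z_j\le2/3$, so $1+3z_j\ge1+3u_j/2$. It follows that
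$$|\phi_j|^2\le(1-u_j)^2,\qquad q_j\ge y_j\,\frac{4-2u_j}{2+3u_j}.$$
The last fraction is at least $2/3$. It is also at least $\frac32(1-u_j)$, because $9u^2-7u+2>0$ for all real $u$. Thus
$$q_j\ge\tfrac23y_j,\qquad y_j|\phi_j|\le\tfrac23q_j. \tag{5.8}$$

Now expand:
$$|W^*|^2=\prod_j|\phi_j|^2+\sum_j\big(|\phi_j+y_j|^2-|\phi_j|^2\big)\prod_{l\ne j}|\phi_l|^2+2\sum_{i<j}y_iy_j\,\mathrm{Re}(\phi_i\bar\phi_j)\prod_{l\ne i,j}|\phi_l|^2.$$
Let $Z$ count the successes in independent trials with probabilities $q_1,\dots,q_d$. The three terms are at most $\mathrm P(Z=0)$, $\mathrm P(Z=1)$ and $\frac89\mathrm P(Z=2)$ respectively. So $w^*$ is stable, and for $d\ge2$,
$$1-|W^*|^2\ge\tfrac19\mathrm P(Z\ge2)\ge\tfrac19\max_{i<j}q_iq_j. \tag{5.9}$$
$\square$

The proof of Theorem 5 needs one more estimate.

**Lemma 1.** Let $F$ be a trigonometric polynomial of degree at most one in each variable. Suppose that $F$ vanishes whenever fewer than $l$ of its arguments are nonzero. Then
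$$|F(\theta)|\le\|F\|_\infty\sum_{|I|=l}\ \prod_{j\in I}|\theta_j|.$$

**Proof.** We use induction on $l$, for any number of variables. The case $l=0$ is trivial. For $l\ge1$ we have $F(0)=0$, so
$$F(\theta)=\sum_j\int_0^{\theta_j}\partial_jF(\theta_1,\dots,\theta_{j-1},u,0,\dots,0)\,du.$$
Bernstein's inequality states that a trigonometric polynomial $T$ of degree one satisfies $\|T'\|_\infty\le\|T\|_\infty$. So each integrand is bounded by $\|F\|_\infty$. For fixed $u$, it vanishes whenever fewer than $l-1$ of $\theta_1,\dots,\theta_{j-1}$ are nonzero. Apply the induction hypothesis to it and sum over $j$. $\square$

**Proof of Theorem 5.** *Step 1: lower bounds.* Let $w\in\mathcal W_N(r)$. Since $\sum_sw(s)=1$, the Cauchy–Schwarz inequality gives $\sum_sw(s)^2\ge1/N$.

For $b\in\mathbb R^d$ define
$$\Phi(\zeta)=\sum_sw(s)e^{\zeta b^T(s-r)/2},\qquad M=\sum_s|w(s)|e^{b^T(s-r)/2}.$$
The function $\Phi$ is entire and is bounded in the strip $0\le\mathrm{Re}\,\zeta\le1$. By stability, $|\Phi|\le1$ on the left edge of the strip, and $|\Phi|\le M$ on the right edge. Hadamard's three lines theorem gives $|\Phi(u)|\le M^u$ for $0\le u\le1$. But $w$ reproduces linear functions, so $\Phi(u)=1+O(u^2)$ as $u\to0$. Hence $M\ge1$, and
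$$1\le M^2\le\sum_sw(s)^2\ \prod_{j=1}^d\sum_{a=-1}^1e^{b_j(a-r_j)}.$$
If $|r_j|<1$, choose $b_j$ so that $\mu_j(a)\propto e^{b_ja}$. The $j$th factor is then the exponential of the entropy of $\mu_j$. If $r_j=\pm1$, the same holds in the limit $b_j\to\pm\infty$. Therefore $\sum_sw(s)^2\ge e^{-H(r)}$.

*Step 2: reduction for the upper bounds.* For $p=1$ we have $\rho(w)=\sum_{s,t}w(s)w(t)\gamma(s-t)$ with $\gamma\ge0$ and $\gamma(0)=1$. Thus
$$|w|\le\bar w\quad\text{implies}\quad\rho(w)\le\rho(\bar w). \tag{5.10}$$

Call coordinate $j$ extreme if $|r_j|>1-1/d$. In that case $\mu_j$ has an atom of mass greater than $1-1/d$. The extreme coordinates therefore contribute $O(\log d)$ to $H(r)$ in total, and their joint law has an atom of mass at least $1/4$. Let $\mu'$ be the law of the other coordinates, with the extreme ones set to zero. By (5.10) and translation invariance, $\rho(\mu')\le16\rho(\mu)$.

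Suppose that $w'$ is a stable rule of order 2 in the other coordinates, with at most $N'=\lfloor N/\binom{d+2}2\rfloor$ nodes, all with entries in $\{-1,0,1\}$. Its product $w$ with the simplex rule in the extreme coordinates belongs to $\mathcal W_N(r)$, and $|W|\le|W'|$. By Parseval's identity and (5.2), $\sum w^2\le\sum w'^2$ and $\rho(w)\le\rho(w')$. It is therefore enough to construct $w'$.

Let $C_1$ be an absolute constant, to be chosen in Step 3. If $N'<d^{C_1}$, or if at most three coordinates are not extreme, then both claimed upper bounds exceed one for large $C$, and the simplex rule satisfies them. We exclude these cases, discard the extreme coordinates, and drop the primes except on $N'$. The dimension is now between 4 and $d$, and (2.4) gives
$$z_j\ge\frac1{3d},\qquad\min_a\mu_j(a)\ge\frac1{9d^2}. \tag{5.11}$$
Put $B=(3d)^3$ and $\epsilon=B^{-11}$.

*Step 3: choice of nodes.* Under $\mu$, the variables $\xi_j=-\log\mu_j(s_j)$ are independent and nonnegative, with $\mathrm E\xi_j^2\le12e^{-2}<2$. Hence $\mathrm Ee^{-t\xi_j}\le\exp(-t\,\mathrm E\xi_j+t^2)$ for $t\ge0$. Let
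$$\tau=2\{d\log(4/\epsilon)\}^{1/2},\qquad T=\{s:\mu(s)\le e^{-H(r)+\tau}\}.$$
Chernoff's bound gives $\mu(T^c)\le e^{-\tau^2/(4d)}=\epsilon/4$. So the conditional law $\mu_T$ of $\mu$ given $T$ satisfies $\mu_T\le2\mu$ and $\sum_s|\mu_T(s)-\mu(s)|\le\epsilon/2$.

Let $\bar\mu$ be the empirical distribution of $N'$ independent draws from $\mu_T$. At a fixed $\theta$, Hoeffding's inequality for the real and imaginary parts shows that the symbols of $\bar\mu$ and $\mu_T$ differ by more than $\epsilon/4$ with probability at most $4\exp(-N'\epsilon^2/64)$. Their difference is $2d$-Lipschitz in the maximum norm, and the torus has an $\epsilon/(8d)$-net with at most $(30d/\epsilon)^d$ points. So, for a large enough absolute $C_1$, with probability greater than $1/2$,
$$\sup_\theta\Big|\sum_s\{\bar\mu(s)-\mu(s)\}e^{\mathrm i\theta^Ts}\Big|\le\epsilon. \tag{5.12}$$
Moreover,
$$\mathrm E\sum_s\bar\mu(s)^2\le\frac1{N'}+2e^{-H(r)+\tau},\qquad\mathrm E\,\rho(\bar\mu)\le\frac1{N'}+4\rho(\mu). \tag{5.13}$$
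By Markov's inequality we can fix a sample that satisfies (5.12) and for which $\sum\bar\mu^2$, in part (i), or $\rho(\bar\mu)$, in part (ii), is at most twice its bound in (5.13).

If a function $\chi$ depends on at most six coordinates, expand it in the characters of $(\mathbb Z/3\mathbb Z)^6$. By Parseval's identity, the moduli of the coefficients add up to at most $27\|\chi\|_\infty$. Thus (5.12) implies
$$\sup_\theta\Big|\sum_s\{\bar\mu(s)-\mu(s)\}\chi(s)e^{\mathrm i\theta^Ts}\Big|\le27\epsilon\|\chi\|_\infty. \tag{5.14}$$

*Step 4: choice of weights.* We restore the moments by inverting an empirical Gram matrix, as in least squares approximation from random samples (Cohen, Davenport and Leviatan, 2013).

Let $\mathcal G$ be the span of the real functions of at most three coordinates. Products of univariate orthonormal polynomials give an orthonormal basis $\psi_1,\dots,\psi_J$ of $\mathcal G$ in $L^2(\mu)$. Here $J\le B$, and $\|\psi_i\|_\infty\le B$ by (5.11). In particular, $\|\sum_ic_i\psi_i\|_\infty\le B^2\|c\|_2$ for every vector $c$.

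We have $w^*=\mu g$, where
$$g(s)=1+\sum_j\Big\{\frac{A_{s_j}(r_j)}{\mu_j(s_j)}-1\Big\}=\sum_ia_i\psi_i(s).$$
The terms in braces are independent and centred under $\mu$. Their variances are at most $9d^2$, by (5.11) and $\sum_aA_a(r_j)^2\le1$. Hence $\|a\|_2\le B$.

Let $\Gamma_{il}=\sum_s\bar\mu(s)\psi_i(s)\psi_l(s)$. By (5.14), the operator norm of $\Gamma-I$ is at most $B^4\epsilon\le1/2$. Define
$$\tilde a=\Gamma^{-1}a,\qquad\tilde g=\sum_i\tilde a_i\psi_i,\qquad w=\bar\mu\,\tilde g.$$
Then $\|\tilde a\|_2\le2B$ and $\|\tilde a-a\|_2\le2B^5\epsilon$, so
$$|w|\le2B^3\bar\mu,\qquad\|\tilde g-g\|_\infty\le2B^7\epsilon. \tag{5.15}$$
For each $i$ we have $\sum_sw(s)\psi_i(s)=(\Gamma\tilde a)_i=a_i=\sum_sw^*(s)\psi_i(s)$. So $w-w^*$ annihilates $\mathcal G$. Since $\mathcal G$ contains the quadratics, $w$ has order 2 at $r$. It has at most $N'$ nodes.

*Step 5: stability.* Write $w-w^*=\bar\mu(\tilde g-g)+(\bar\mu-\mu)g$. By (5.14) and (5.15),
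$$\|W-W^*\|_\infty\le2B^7\epsilon+B^4\epsilon\le3B^{-4}.$$
Because $w-w^*$ annihilates $\mathcal G$, the difference $W-W^*$ vanishes whenever fewer than four coordinates of $\theta$ are nonzero. Take all $|\theta_j|\le\pi$ and put $\omega=\max_{i<j}|\theta_i\theta_j|$. Lemma 1 gives
$$|W(\theta)-W^*(\theta)|\le3B^{-4}d^4\omega^2\le B^{-2}\omega^2.$$
On the other hand, (5.8), (5.11) and $1-\cos\theta_j\ge\theta_j^2/5$ give $q_j\ge\theta_j^2/(23d)$. By (5.9),
$$1-|W^*(\theta)|\ge\frac{\omega^2}{18(23d)^2}\ge B^{-2}\omega^2.$$
Hence $|W|\le1$.

Finally, (5.15) and (5.10) give $\sum w^2\le4B^6\sum\bar\mu^2$ and $\rho(w)\le4B^6\rho(\bar\mu)$. Both $B$ and $N/N'$ are bounded by fixed powers of $d$, and $\tau=O(\sqrt{d\log d})$. The upper bounds in (i) and (ii) now follow from the choice of the sample in Step 3. $\square$
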